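# Strong Converse Theorems for Entanglement-Assisted Compression of Mixed States with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite-dimensional memoryless source in an arbitrary mixed state. Both the encoder and the decoder have quantum side information, and they share unlimited entanglement. For one-way codes, we prove an exponential strong converse at the optimal rate. It holds for the block fidelity and for every additive distortion observable, and hence covers entanglement-assisted quantum Wyner–Ziv coding.

We then allow any fixed number of messages in both directions. For additive distortion observables, we prove that the trade-off given by the quantum information cost is a sharp threshold, beyond which the success probability tends to zero. No exponential rate is claimed in this case.

Both results come from a lemma that replaces a post-selection by the receiver of a message with one by its sender, as far as a typical copy of the source is concerned. The strong converse for visible compression without entanglement is not settled here.

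## I. Introduction

Schumacher's theorem [1] has several extensions to mixed states. Koashi and Imoto found the optimal rate for blind compression of an ensemble [2], and Hayashi identified the visible rate with the regularized entanglement of purification [3]. Khanian and Winter treated a system that is correlated with an arbitrary reference [4]. A strong converse asserts that the fidelity tends to zero at all smaller rates. Khanian studied this property in a model where the encoder may hold an extension of the source, and obtained partial results [5]. Kuroiwa then proved an exponential strong converse for blind compression, with and without entanglement [6].

Less is known when the decoder also has side information. For a pure source the task is state redistribution [7], whose strong converse was proved in [8, 9]. Visible ensemble sources are treated in [10]. With free entanglement, rate–distortion theorems with side information are given in [11, 12]. Touchette showed that the quantum information cost governs the interactive problem [13]. These last results are weak converses. Their classical counterparts have strong converses, due to Oohama [14] and to Tyagi and Watanabe [15].

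The classical method of [15] conditions the source on the success of the code. This changes the law of a typical copy very little. With quantum side information that step fails, because testing for success disturbs the decoder's input. For example, project one half of each of $n\ge2$ Bell pairs onto even joint parity. This has probability $1/2$, yet it dephases every pair.

We overcome this by moving the test to the sender, where it cannot disturb the receiver's input in that way. For finite-dimensional memoryless sources with free entanglement, we obtain three results.

- The one-way rate–distortion function of [12] obeys an exponential strong converse (Theorem 6).
- The same holds for the block fidelity in one-way compression of any mixed state with side information at both ends (Theorem 7). This contains the entanglement-assisted theorem of [6] and the entanglement-assisted version of the model of [5].
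- For any fixed number of messages, the rate–distortion trade-off obeys a strong converse (Theorem 8).

Conditioning on a few copies and embedding a single copy by Uhlmann's theorem are ideas from parallel repetition [16, 17]. Jain and Kundu used them with anchored input distributions to prove a one-way direct product theorem, up to constant factors in the rate [18]. Our thresholds are exact and allow arbitrary quantum inputs, but our constants depend on the dimensions. Lemma 2 adapts the interpolation proof of recoverability [19, 20], with the operators in a different order. The reduction of the shared state in Section V follows an idea of Coudron and Harrow [21].

Section II sets up the model and Section III develops the tools. Sections IV and V treat one-way and interactive codes. Section VI lists what remains open.

**Notation and definitions.** All systems are finite-dimensional, logarithms are binary, and powers of operators are taken on their supports. For a vector $\Phi$, not necessarily normalized, $\Phi^C$ is the marginal of $|\Phi\rangle\langle\Phi|$ on $C$. For $U\subseteq[n]$ we write $R_U=\bigotimes_{i\in U}R_i$. We call the indices $i$ *sites*.

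We use the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, the purified distance $P=\sqrt{1-F^2}$, the conditional entropy $S(\cdot|\cdot)$ and the relative entropy $D$. For states,
$$\tfrac12\|\rho-\sigma\|_1\le P(\rho,\sigma)\le\sqrt{D(\rho\|\sigma)}. \tag{1}$$

## II. Compression model

The source is a state $\rho^{ABR'}$. Alice holds $A$, Bob holds $B$, and $R'$ is a reference. We fix a purification $\psi^{ABR}$ with $R=R'R''$. Neither party has access to $R$.

In a *code with $r$ messages*, the parties start with $n$ copies of the source and any pure state $\eta^{A_0B_0}$. They alternately apply local operations and send quantum systems $M_1,\dots,M_r$, with Alice sending first. They output $\hat A^n$ and $\hat B^n$. The code has rate at most $Q=(Q_1,\dots,Q_r)$ if $\log|M_t|\le nQ_t$ for all $t$.

We dilate all operations to unitaries and include the ancillas in $\eta$. A code is then one fixed vector
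$$\Psi=\psi^{\otimes n}\otimes\eta$$
together with a changing tensor factorization. Let $Z_t$ be what the sender of $M_t$ keeps, and $\bar Z_t$ what the receiver holds after its arrival. Thus
$$Z_0=B^nB_0,\qquad \bar Z_0=A^nA_0,\qquad \bar Z_{t-1}\cong Z_tM_t,\qquad \bar Z_t=Z_{t-1}M_t .$$

We use two criteria. The first is given by an observable $0\le\Gamma\le1$ on $\hat A\hat BR$, which we call the *score*. Every distortion observable has the form $1-\Gamma$ after an affine rescaling. Let $\Pi_v$ be the spectral projector of $\frac1n\sum_i\Gamma_i$ onto $[v,\infty)$. The code reaches score $v$ with probability $\|\Pi_v\Psi\|^2$.

The second criterion is the block fidelity with a target $\tau^{\hat A\hat BR'}$,
$$\overline F=F\big(\tau^{\otimes n},\Psi^{\hat A^n\hat B^nR'^n}\big).$$
In compression, $A$ consists of the system to be compressed and Alice's side information. The target is the source with the former system moved to Bob. Each party's side information may be kept in the target or traced out.

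**Definition 1.** A *scheme* is a code with $n=1$, no shared entanglement, and messages of any finite dimension. Let $\omega$ denote its output state. Its costs are
$$c_t=\tfrac12I(M_t:R|Z_{t-1})=\tfrac12\big[S(R|Z_{t-1})+S(R|Z_t)\big]. \tag{2}$$
We define $v(Q)=\sup\{\operatorname{Tr}\Gamma\omega:\ c_t\le Q_t\text{ for all }t\}$. For $r=1$ we also define
$$Q^*(\tau)=\lim_{\epsilon\to0}\ \inf\big\{c_1:\ \tfrac12\|\omega^{\hat A\hat BR'}-\tau\|_1\le\epsilon\big\}, \tag{3}$$
where an empty infimum is $+\infty$.

The sum of the costs is the quantum information cost of [13]. Alice can choose a scheme at random and include the choice in $M_1$, with both parties keeping a copy. This averages the outputs and the costs. Hence $v$ is concave and nondecreasing. If all $Q_t>0$, it is continuous at $Q$ and has a supporting hyperplane there with nonnegative slopes. For such $Q$, any random scheme therefore satisfies
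$$\mathbb E\,c_t\le Q_t\ \text{ for all }t\quad\Longrightarrow\quad \mathbb E\operatorname{Tr}\Gamma\omega\le v(Q). \tag{4}$$

## III. Moving a post-selection from the receiver to the sender

In the first lemma, the operator $G_y$ depends only on the marginals on $C$. One operator will therefore serve for many choices of $C'$.

**Lemma 2.** Let $\theta$ be a state and $\sigma\ge0$ an operator on $CC'$, with $\theta\le2^k\sigma$. For real $y$ put
$$G_y=(\theta^C)^{(1+\mathrm iy)/2}(\sigma^C)^{-(1+\mathrm iy)/2}.$$
Then $\|G_y\|^2\le2^k$, and $G_y\sigma G_y^\dagger$ is a state. If $y$ has the probability density $\beta_0(y)=\frac{\pi}{2(\cosh\pi y+1)}$, then
$$\mathbb E\,P(\theta,G_y\sigma G_y^\dagger)^2\le D(\theta\|\sigma)-D(\theta^C\|\sigma^C).$$

*Proof.* The first two claims follow from $\theta^C\le2^k\sigma^C$ and $G_y\sigma^CG_y^\dagger=\theta^C$. Let $\Delta$ be the difference of relative entropies, and put $F_y=F(\theta,G_y\sigma G_y^\dagger)$. Consider
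$$f(z)=\operatorname{Tr}\big[\theta^{1-z/2}(\theta^C)^{z/2}(\sigma^C)^{-z/2}\sigma^{z/2}\big].$$
This function is entire and is bounded for $0\le\operatorname{Re}z\le1$. The support of $\theta$ lies in the supports of the other three factors. Hence $f(0)=1$ and $f'(0)=-\frac12\Delta\ln2$. Hölder's inequality gives
$$|f(\mathrm iy)|\le1,\qquad |f(1+\mathrm iy)|\le\|\sqrt\theta\,G_y\sqrt\sigma\|_1=F_y .$$
By Lemma 11, for $0<x<1$,
$$\int\beta_x(y)(-\ln F_y)\,dy\le-\frac1x\ln|f(x)|.$$
Let $x\to0$. Fatou's lemma gives $\mathbb E(-2\ln F_y)\le\Delta\ln2$. Finally, $1-F_y^2\le-2\ln F_y$. ∎

The next lemma replaces the event of success by a local post-selection on a few sites.

**Lemma 3.** Put $d=|\hat B||R|$. Let $\|\Phi\|\le1$, $v\ge0$, $\|\Pi_v\Phi\|^2\ge p>0$, and let $1\le\ell\le n/2$ be an integer. There are a set $I_0$ of fewer than $\ell$ sites and an operator $G$ with the following properties. The operator $G$ is a tensor product over the individual systems $\hat A_j,\hat B_j,R_j$ with $j\in I_0$, and $\|G\|^2\le(2d)^{2\ell}/p$. The vector $\theta=G\Phi$ is normalized, and
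$$\mathbb E_{i\notin I_0}\langle\theta|\Gamma_i|\theta\rangle\ge v-2\mu\Big(\frac{\log(2/p)}{\ell}+\frac\ell n\Big),$$
where $\mu$ depends only on $d$.

*Proof.* Choose a measurement $\{\Lambda_x\}$ on $\hat BR$ whose $d^2$ elements are product operators and form a basis. Expand $\Gamma=\sum_x\Gamma^{(x)}\otimes\Lambda_x$. The $\Gamma^{(x)}$ are Hermitian, with norms at most some $\mu=\mu(d)\ge1$. Then
$$\Gamma':=\tfrac12(1+\Gamma/\mu)=\sum_x\Theta_x\otimes\Lambda_x,\qquad 0\le\Theta_x\le1,\qquad \tfrac12\le\Gamma'\le1 .$$
Put $v'=\frac12(1+v/\mu)$ and $w_l=\mathbb E_{|I|=l}\langle\Phi|\prod_{j\in I}\Gamma'_j|\Phi\rangle$.

Suppose $n$ numbers in $[0,1]$ have mean at least $v'$. After fewer than $\ell$ are removed, the rest have mean at least $v'-\ell/n$. Applied to the joint eigenvalues of the $\Gamma'_j$, this gives $w_\ell\ge p(v'-\ell/n)^\ell$. Since $w_0\le1$, some $l<\ell$ satisfies
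$$\frac{w_{l+1}}{w_l}\ge p^{1/\ell}\Big(v'-\frac\ell n\Big)\ge v'-\frac\ell n-\frac{\log(1/p)}\ell .$$

For $|I|=l$ and a string of outcomes $x$, let $\Phi_{I,x}=\bigotimes_{j\in I}\sqrt{\Theta_{x_j}\otimes\Lambda_{x_j}}\,\Phi$. The ratio $w_{l+1}/w_l$ is a weighted average of $\mathbb E_{i\notin I}\langle\Gamma'_i\rangle$ in the normalized vectors $\Phi_{I,x}$, with weights proportional to $\|\Phi_{I,x}\|^2$.

We have $w_l\ge p2^{-\ell}$. So the terms with $\|\Phi_{I,x}\|^2<p(2d)^{-2\ell}$ carry at most a fraction $2^{-\ell}\le1/\ell$ of the weight. Choose the best remaining term, normalize it, and use $\Gamma=\mu(2\Gamma'-1)$. ∎

We now remove the post-selection from one side.

**Lemma 4.** Let $\Phi$ be a vector on $CR_JC'$ with $\|\Phi\|\le1$. Let $\theta=(G\otimes G')\Phi$ be a unit vector, where $G$ acts on $C$, $G'$ acts on $C'$, and $\|G\otimes G'\|^2\le2^k$. Fix $1\le m\le|J|$. Draw uniformly a number $j\in\{0,\dots,m-1\}$, a set $I\subseteq J$ of size $j$, and a site $i\in J\setminus I$.

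There is a random operator $\tilde G$ on $CR_I$, independent of $i$ given $I$, such that $\|\tilde G\|^2\le2^k$, the vector $\tilde\theta=\tilde G\Phi$ is normalized, and
$$\mathbb E\,P\big(\tilde\theta^{CR_IR_i},\theta^{CR_IR_i}\big)\le\sqrt{k/m}. \tag{5}$$
Moreover, for a uniformly random $T\subseteq J$ of size $m$,
$$\mathbb E\,S(R_i|CR_I)_\theta=\tfrac1m\,\mathbb E\,S(R_T|C)_\theta . \tag{6}$$

*Proof.* Rescale so that $\|G\|=1$, and put $\sigma=(G\Phi)^{CR_J}$. Then $\operatorname{Tr}\sigma\le1$ and $\theta^{CR_J}\le2^k\sigma$. Hence $D_I:=D(\theta^{CR_I}\|\sigma^{CR_I})$ lies in $[0,k]$ for every $I$.

Let $\tilde G=G_yG$, where $G_y$ is formed from the marginals on $CR_I$ and $y$ has density $\beta_0$. By Lemma 2, the mean square of the distance in (5) is at most $\mathbb E(D_{I\cup\{i\}}-D_I)$. The average over $j$ telescopes, so this is at most $k/m$. Equation (6) is the chain rule. ∎

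The last lemma assembles a scheme from post-selected vectors.

**Lemma 5.** Let $\theta_0,\dots,\theta_r$ be unit vectors in the Hilbert space of a code, and fix a site $i$. For $1\le t\le r$ let $C_t=Z_tR_{W_t}$, where $i\notin W_t$ and consecutive sets $W_t$ are disjoint. Put
$$\epsilon=P(\theta_0^{B_iR_i},\psi^{BR})+\sum_{t=1}^rP(\theta_{t-1}^{C_tR_i},\theta_t^{C_tR_i}),$$
and let $g_0=S(R|B)_\psi$ and $g_t=S(R_i|C_t)_{\theta_t}$. Then there is a scheme with
$$\operatorname{Tr}\Gamma\omega\ge\langle\theta_r|\Gamma_i|\theta_r\rangle-\epsilon,\qquad c_t\le\tfrac12(g_{t-1}+g_t)+\zeta(\epsilon),$$
where $\zeta$ is the function in Lemma 12.

If moreover $\theta_0=G\Psi$ with $G$ acting on $C_1$ and $\|G\|^2\le2^k$, then
$$\sum_{j\notin W_1}P(\theta_0^{B_jR_j},\psi^{BR})^2\le k. \tag{7}$$

*Proof.* Identify $B$ and $R$ of a single source copy with $B_i$ and $R_i$. By Uhlmann's theorem, Alice has an isometry from $A$ to all the remaining systems that produces $\theta_0$, up to the first term of $\epsilon$. She keeps $C_1$ and sends everything else.

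Bob now holds the complement of $C_1R_i$. By Uhlmann's theorem he has a unitary that turns $\theta_0$ into $\theta_1$, up to the next term of $\epsilon$. He keeps $C_2$, which is disjoint from $C_1$, and sends everything else. The parties continue in this way and finally output $\hat A_i$ and $\hat B_i$.

After step $t$ the state is within purified distance $\epsilon$ of $\theta_t$. The bounds follow from (1), (2) and Lemma 12.

For (7), note that $G$ does not act on $B_jR_j$ for $j\notin W_1$. The marginal of $\theta_0$ on these systems is therefore at most $2^k\bigotimes_j\psi^{B_jR_j}$. Relative entropy with respect to a product state is superadditive, so (1) gives the claim. ∎

## IV. One-way compression case

In this section $r=1$.

**Theorem 6.** Let $Q\ge0$ and $0<\delta<1$. There are $K>0$ and $n_0$, depending only on $\delta$, $|\hat B|$ and $|R|$, such that every entanglement-assisted one-way code of length $n\ge n_0$ and rate at most $Q$ satisfies
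$$\|\Pi_{v(Q+\delta)+\delta}\,\Psi\|^2\le2^{-Kn}.$$

*Proof.* Implied constants depend only on $|\hat B|$ and $|R|$. Put $v=v(Q+\delta)+\delta$. Let $\gamma>0$ be small and $n\ge\gamma^{-4}$, and suppose that $\|\Pi_v\Psi\|^2\ge2^{-\gamma^4n}$.

Apply Lemma 3 with $\ell=\lceil\gamma^2n\rceil$. We obtain a unit vector $\theta_1=(G\otimes G')\Psi$, where $G$ acts on $C=Z_1R_{I_0}$ and $G'$ acts on $\bar Z_1$. We may take $\|G'\|=1$ and $\|G\|^2\le2^k$ with $k=O(\gamma^2n)$. The average score of $\theta_1$ on $J=[n]\setminus I_0$ is at least $v-O(\gamma^2)$.

We first bound Bob's information in $\theta_1$. Complete $G'$ to a channel $\mathcal N$ on $\bar Z_1$. Then $\theta_1^{R_J\bar Z_1}\le2^k\mathcal N(\Psi^{R_J\bar Z_1})$. Lemma 13 with $\alpha=1+\gamma$ gives
$$\begin{aligned}
S(R_J|\bar Z_1)_{\theta_1}&\ge H_\alpha(R_J|\bar Z_1)_\Psi-\frac{\alpha k}{\alpha-1}\\
&\ge|J|\,H_\alpha(R|B)_\psi-2\log|M_1|-\frac{\alpha k}{\alpha-1}\\
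&\ge|J|\,S(R|B)_\psi-2nQ-O(\gamma n).
\end{aligned}\tag{8}$$
The first line uses domination and data processing. The second uses $\bar Z_1=B^nB_0M_1$, the dimension bound and additivity.

Now apply Lemma 4 to $\theta_1$ with $m=|J|$. Put $\theta_0=\tilde G\Psi$ and $C_1=CR_I$. By (5) and (7), the error in Lemma 5 satisfies
$$\mathbb E\,\epsilon\le\sqrt{\frac k{|J|}}+\frac1{|J|}\sum_{j=0}^{|J|-1}\sqrt{\frac k{|J|-j}}\le3\sqrt{\frac k{|J|}}=O(\gamma).$$
By (6) and purity,
$$\mathbb E\,g_1=\frac{S(R_J|C)_{\theta_1}}{|J|}=-\frac{S(R_J|\bar Z_1)_{\theta_1}}{|J|}.$$

Lemma 5 and (8) therefore give a random scheme with expected score at least $v-O(\gamma)$ and expected cost at most $nQ/|J|+O(\gamma\log\frac1\gamma)$. No scheme costs more than $\log|R|$, so the expected cost is at most $Q+O(\gamma\log\frac1\gamma)$.

Choose $\gamma$ so that both error terms are smaller than $\delta$. This contradicts (4) at $Q+\delta$. The theorem follows with $K=\gamma^4$. ∎

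For $Q>0$, continuity of $v$ shows that every score above $v(Q)$ has exponentially small probability. Every score below $v(Q)$ is achievable [12].

**Theorem 7.** For any source $\rho^{ABR'}$ and target $\tau$, the optimal rate of entanglement-assisted one-way codes is $Q^*(\tau)$, and the strong converse is exponential.

(i) If $Q>Q^*(\tau)$, there are codes of rate at most $Q$ with $\overline F\to1$.

(ii) If $0\le Q<Q^*(\tau)$, there is $K>0$ such that, for all large $n$, every code of rate at most $Q$ has $\overline F\le2^{-Kn}$.

*Proof.* (i) For each $n$, choose a scheme of cost at most $Q^*(\tau)+1/n$ whose output is within trace distance $n^{-2}$ of $\tau$. Run $n$ copies of it, transmitting the messages by Lemma 14. That lemma is uniform in the scheme. So the rate is at most $Q^*(\tau)+o(1)$, and the total error is $O(1/n)$.

(ii) Choose $\delta\in(0,1)$ with $Q+\delta<Q^*(\tau)$. The outputs of schemes of cost at most $Q+\delta$ form a convex set. By (3), this set has trace distance at least some $\epsilon>0$ from $\tau$. The minimax theorem gives $0\le\Gamma\le1$ on $\hat A\hat BR'$ with
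$$\operatorname{Tr}\Gamma\tau\ge v(Q+\delta)+\epsilon .$$
Put $v=\operatorname{Tr}\Gamma\tau-\epsilon/2$. Theorem 6, with $\min(\delta,\epsilon/2)$ in place of $\delta$, gives $\|\Pi_v\Psi\|^2\le2^{-K'n}$. Hoeffding's inequality gives $\operatorname{Tr}(1-\Pi_v)\tau^{\otimes n}\le e^{-n\epsilon^2/2}$. Measuring $\Pi_v$ cannot decrease the fidelity, so
$$\overline F\le2^{-K'n/2}+e^{-n\epsilon^2/4}. \qquad ∎$$

*Remark.* Suppose $B$ and $\hat A$ are trivial, as in the model of [5]. Data processing and compactness then reduce (3) to the minimum of $\frac12I(\hat B:R)$ over channels $A\to\hat B$ that map $\rho$ to $\tau$. With free entanglement, Theorem 7 thus covers blind compression, visible compression and every intermediate form of encoder side information.

## V. Interactive compression case

**Theorem 8.** Fix $r$ and rates $Q_1,\dots,Q_r>0$. Consider entanglement-assisted codes with $r$ messages and rate at most $Q$.

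(i) If $v<v(Q)$, there are such codes with $\|\Pi_v\Psi\|^2\to1$.

(ii) If $v>v(Q)$, every sequence of such codes has $\|\Pi_v\Psi\|^2\to0$.

Part (i) follows as in [13]. By continuity, some scheme has score above $v$ and costs strictly below $Q_t$. Run $n$ copies of it, sending each message by state redistribution [7].

For part (ii) we apply Lemma 4 once per message, backwards in time. The resulting vectors depend on how the references are divided between the parties, so their entropies need not telescope. We repair this by first splitting $\Psi$ into parts whose entropies are stable under local post-selection.

### A. Decomposition by Schmidt spectra

Fix an integer $L\ge4$, and let
$$n=Ls,\qquad s=(r+1)m,\qquad w=m/L .$$
All vectors below have bounded norm and belong to sequences indexed by $n$. We pass to subsequences freely. The relation $\Phi\approx\Phi'$ means $\|\Phi-\Phi'\|\to0$, in probability if random sets are involved. A vector is *non-negligible* if its norm is bounded away from zero. Entropies refer to normalized vectors. Unless stated otherwise, implied constants may depend on anything except $n$.

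We say that $\Phi$ has *level $[a,b]$ at $C$* if $\Phi\approx\phi_1$ and $\Phi\approx\phi_2$ for some vectors with
$$\|\phi_1^C\|\le2^{-a},\qquad \operatorname{rank}\phi_2^C\le2^b .$$
A level at $C$ is also a level at the complement of $C$. We write $\kappa\pm w$ for $[\kappa-w,\kappa+w]$.

**Lemma 9.**

(i) A level at $C$ is preserved by contractions on $C$ or on its complement. Moving a system $M$ across the cut widens it by at most $\log|M|$ at each end.

(ii) If a non-negligible vector has levels $[a,b]$ and $[a',b']$ at $C$, then $a\le b'+O(1)$.

(iii) Let $\Phi$ on $CR_TC'$ have level $[a,b]$ at $C$ and level $[a',b']$ at $CR_T$. Then $\Phi\approx\phi$ for a vector with $\phi^{R_TC'}\le2^{b'-a}\,1\otimes\sigma^{C'}$, where $\sigma$ is a state. If $\Phi$ is non-negligible, then
$$a'-b-o(n)\le S(R_T|C)_\Phi\le b'-a+o(n).$$

*Proof.* (i) Local contractions increase neither the Schmidt rank nor the largest Schmidt coefficient. Moving $M$ changes the rank and the norm of the marginal by a factor of at most $|M|$.

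(ii) The approximants with marginal norm at most $2^{-a}$ and rank at most $2^{b'}$ have overlap $O(2^{(b'-a)/2})$. This overlap is bounded away from zero.

(iii) There is a projector $E$ on $C'$ of rank at most $2^{b'}$ with $E\Phi\approx\Phi$. The vector $\phi=E\phi_1$ satisfies $\phi^{R_TC'}\le2^{-a}\,1\otimes E$, which is the first claim. It implies
$$S(R_T|C)_\phi=-S(R_T|C')_\phi\le b'-a+O(1).$$
Lemma 12 transfers this bound to $\Phi$. Exchanging $C$ and $C'$ gives the lower bound. ∎

**Lemma 10.** Let $\Phi$ be a vector on $Z\bar ZR^n$ with $\|\Phi\|\le1$ and a level of width $O(n)$ at $Z$. Up to $\approx$, it is a sum of $O(1)$ nonrandom vectors $\Phi'$ of norm at most one. Each comes with numbers $\kappa(0),\dots,\kappa(L)$ such that the following holds. Order the sites uniformly at random, and let $U_j$ be the first $js$ sites.

(a) For $0\le j\le L$, the vector $\Phi'$ has level $\kappa(j)\pm w$ at $ZR_{U_j}$.

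(b) For $0\le j<L$, we have $\Phi'\approx(E\otimes E')\Phi$ with contractions $E$ on $ZR_{U_j}$ and $E'$ on $\bar ZR_{[n]\setminus U_{j+1}}$.

(c) For $1\le j<L$, let $T$ be the $m$ sites following $U_j$, and let $C'$ be the complement of $ZR_{U_j}R_T$. Then $\Phi'\approx\phi$ with
$$\phi^{R_TC'}\le2^{h(j)}\,1\otimes\sigma^{C'},\qquad h(j)=\frac{\kappa(j)-\kappa(j-1)}{r+1}+6w,$$
for some state $\sigma$.

*Proof.* Put $K_U=-\log\Phi^{ZR_U}$ and $K'_U=-\log\Phi^{\bar ZR_{[n]\setminus U}}$. The Schmidt decomposition gives $f(K_U)\Phi=f(K'_U)\Phi$ for every function $f$.

We first show that this vector hardly depends on $U$ when $f$ varies slowly. For $i\notin U$, the operators $K_U$ and $K'_{U\cup\{i\}}$ commute. Let $X=K'_{U\cup\{i\}}-K_U$. Then
$$\langle\Phi|2^X|\Phi\rangle=\operatorname{Tr}\big[(\Phi^{ZR_UR_i})^0\,\Phi^{ZR_U}\big]\le|R|.$$
Exchanging the two sides gives the same bound for $2^{-X}$. Since $x^2\le2(2^x+2^{-x})$, we obtain $\|X\Phi\|\le2\sqrt{|R|}$.

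If $f$ has Lipschitz constant $1/w$, adding a site to $U$ therefore changes $f(K_U)\Phi$ by at most $2\sqrt{|R|}/w$ in norm. Let $U$ be uniformly random of a given size, and reveal its elements one at a time. The resulting martingale has at most $n$ orthogonal increments, each of norm at most $4\sqrt{|R|}/w$. Hence
$$\mathbb E\,\big\|f(K_U)\Phi-\mathbb E f(K_U)\Phi\big\|^2\le16|R|n/w^2\longrightarrow0. \tag{9}$$

The functions $f_l(x)=\max\{0,1-|x/w-l|\}$, $l\in\mathbb Z$, sum to one. To *split $\Phi$ at size $u$* is to write
$$\Phi=\sum_l\Phi_l,\qquad \Phi_l=\mathbb E_{|U|=u}\,f_l(K_U)\Phi .$$
By Lemma 9(i) and (ii), the part of $\Phi$ on which $K_U$ lies outside a fixed interval of length $O(n)$ tends to zero, uniformly in $U$. So all but $O(1)$ terms can be dropped.

By (9), $\Phi_l\approx f_l(K_U)\Phi=f_l(K'_U)\Phi$ for random $U$. Thus $\Phi_l$ has level $lw\pm w$ at $ZR_U$. It also arises from $\Phi$ by a contraction on whichever side of that cut we prefer. It therefore inherits the levels of $\Phi$ at all cuts nested with this one.

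Split successively at the sizes $0,s,\dots,Ls$, each time using the marginals of the current term. This gives (a). For (b), place the contractions for sizes up to $js$ on the side of $Z$, and the others on the side of $\bar Z$.

For (c), split $\Phi'$ once more, at size $js+m$, and discard the terms that tend to zero. Consider a remaining term, with level $lw\pm w$ at $ZR_{U_j}R_T$. By strong subadditivity, its function $e(u)=\mathbb E_{|U|=u}S(R_U|Z)$ is concave. Lemma 9(iii) then gives
$$\begin{aligned}
lw-\kappa(j)-2w-o(n)&\le e(js+m)-e(js)\\
&\le\frac{e(js)-e(js-s)}{r+1}\\
&\le\frac{\kappa(j)-\kappa(j-1)}{r+1}+w+o(n).
\end{aligned}$$
By the first claim of Lemma 9(iii), this term satisfies the inequality in (c) with exponent $h(j)-w+o(n)$. For $N$ vectors, $|\sum_l\phi_l\rangle\langle\sum_l\phi_l|\le N\sum_l|\phi_l\rangle\langle\phi_l|$. Summing the $O(1)$ terms therefore adds only $O(1)$ to the exponent. ∎

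### B. Proof of the strong converse

*Proof of Theorem 8(ii).* Suppose $\Pi_v\Psi$ is non-negligible along a subsequence. We show that
$$v\le v(Q_1+\delta,\dots,Q_r+\delta)+\delta \tag{10}$$
for every $\delta>0$. Continuity then gives $v\le v(Q)$.

We may assume that $L(r+1)$ divides $n$. Indeed, $O(1)$ surplus copies and their references can be made part of $\eta$, which changes the score and the rates by $O(1/n)$.

*Step 1: narrowing the spectrum of $\eta$.* Expand $\Pi_v$ in matrix units of $\hat A^n$, and then of $M_r,\dots,M_1$. This writes it as a sum of $2^{O(n)}$ products of contractions across the cut $\bar Z_0|Z_0R^n$.

Write $\eta=\sum_l\eta_l$, where $\eta_l$ collects the squared Schmidt coefficients in $(2^{-(l+1)bn},2^{-lbn}]$. For $l'>l$, we bound the trace norm of $\eta_l$ and the operator norm of $\eta_{l'}$, viewed as matrices, to obtain
$$|\langle\psi^{\otimes n}\otimes\eta_l|\Pi_v|\psi^{\otimes n}\otimes\eta_{l'}\rangle|\le2^{O(n)}\,\|\eta_l\|^2\,2^{-(l'-l-1)bn/2}.$$
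The implied constant does not depend on $b$. For a large constant $b$, the terms with $|l-l'|\ge2$ thus sum to $o(1)$. By Cauchy–Schwarz,
$$\|\Pi_v\Psi\|^2\le3\sum_l\|\Pi_v(\psi^{\otimes n}\otimes\eta_l)\|^2+o(1).$$
So some normalized $\eta_l$ has success probability bounded away from zero. Divide its band into $O(1)$ bands of logarithmic width at most $w$. By the triangle inequality, one of these has the same property. We normalize it and take it as $\eta$.

By the law of large numbers, $\Psi_0:=\Psi$ now has levels $\kappa_0(0)\pm w$ at $Z_0$ and $\kappa_0(L)\pm w$ at $Z_0R^n$, where
$$\Delta_0:=\kappa_0(L)-\kappa_0(0)=nS(R|B)_\psi .$$

*Step 2: a forward pass.* For $t=1,\dots,r$, apply Lemma 10 to $\Psi_{t-1}$ with $Z=Z_t$. Its hypothesis holds by Lemma 9(i), since $\log|M_t|=O(n)$. Choose a term $\Psi_t$ for which $\Pi_v\Psi_t$ is non-negligible. Denote its numbers by $\kappa_t(j)$ and $h_t(j)$, and put $\Delta_t=\kappa_t(L)-\kappa_t(0)$.

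The cut at $Z_tR^n$ differs from the cut at $Z_{t-1}$ by $M_t$. So does the cut at $Z_t$ from the cut at $Z_{t-1}R^n$. Property (b) with $j=L-1$ and $j=0$, together with Lemma 9(i) and (ii), gives
$$\begin{aligned}
\kappa_t(L)&\le\kappa_{t-1}(0)+nQ_t+2w+O(1),\\
\kappa_{t-1}(L)&\le\kappa_t(0)+nQ_t+2w+O(1).
\end{aligned}$$
Adding these,
$$\Delta_{t-1}+\Delta_t\le2nQ_t+4w+O(1). \tag{11}$$
The same lemma and property (a) give
$$|\kappa_t(j)-\kappa_t(j')|\le|j-j'|\,s\log|R|+2w+O(1). \tag{12}$$

*Step 3: a backward pass.* Apply Lemma 3 to $\Psi_r$ with a large constant $\ell$. This gives a set $I_0$ of $O(1)$ sites and a unit vector $\theta_r$ whose average score outside $I_0$ is at least $v-\delta/2$. The vector $\theta_r$ arises from $\Psi_r$ by a product operator of norm $O(1)$.

Order the sites at random and draw $j$ uniformly from $\{1,\dots,L-2\}$. Assign the first $js$ references to Alice and the last $(L-1-j)s$ to Bob. Of the middle $s$ sites, give those in $I_0$ to Alice, and call the others the *pool*. When Bob is the sender, we use Lemma 10 with the reversed order and the index $L-1-j$. Write $j_t$ for the index used at time $t$.

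We construct $\theta_{r-1},\dots,\theta_0$ inductively. Suppose $\theta_t=(G\otimes G')\Psi_t$ is a unit vector with $\|G\otimes G'\|=O(1)$. Here $G$ acts on the system $C$ formed by $Z_t$ and the sender's references, and $G'$ acts on $\bar Z_t$ and the receiver's references. This holds for $t=r$. By property (b),
$$\theta_t\approx(GE\otimes G'E')\Psi_{t-1},$$
and neither factor acts on the pool.

Normalize the right side and apply Lemma 4, with $J$ the pool and with the present $m$. Move the set $I$ from the pool to the sender, and put
$$C_t=CR_I,\qquad \theta_{t-1}=\tilde G\Psi_{t-1}.$$
The system $Z_t$ is part of $\bar Z_{t-1}$, so $\theta_{t-1}$ again has the required form. Each step removes fewer than $m$ sites. The pool is therefore always large enough, and at least $m-O(1)$ sites remain at the end.

Draw $i$ uniformly from the final pool. By symmetry, $i$ is uniform outside $I_0$. Given the choices made up to any step, it is also uniform in the pool left by that step. Hence (5) and (7) show that the error in Lemma 5 satisfies $\mathbb E\,\epsilon\to0$. Events on which an approximation fails have probability $o(1)$. They contribute $o(1)$, because scores and costs are bounded.

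*Step 4: the costs.* Let $T$ be a uniformly random set of $m$ sites from the pool at step $t$. Unconditionally, $T$ is a uniform $m$-subset of the middle sites outside $I_0$. Since $|I_0|=O(1)$, its joint law with the sender's initial set has bounded density with respect to the law in property (c). So (c) applies to $\Psi_t$.

In the inequality of (c), trace out the references that the sender has since acquired. Then apply $G\otimes G'$, which changes the exponent by $O(1)$. As in Lemma 9(iii), we obtain
$$S(R_T|C)_{\theta_t}\le h_t(j_t)+o(n).$$
By (6), Lemma 12 and telescoping over $j_t$,
$$\mathbb E\,g_t\le\frac{\kappa_t(L-2)-\kappa_t(0)}{(L-2)s}+\frac6L+o(1)\le\frac{\Delta_t}n+\frac\lambda L+o(1).$$
The second inequality uses (12), and $\lambda$ depends only on $|R|$. Also $g_0=\Delta_0/n$.

Lemma 5 and (11) now give a random scheme with
$$\mathbb E\,c_t\le Q_t+\frac{\lambda+1}L+o(1),\qquad \mathbb E\operatorname{Tr}\Gamma\omega\ge v-\frac\delta2-o(1).$$
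Taking $L>(\lambda+1)/\delta$ and applying (4) proves (10). ∎

*Remark.* Let the inputs be classical with an arbitrary joint distribution, let $R'$ contain a copy of them, and let $\Gamma$ project onto the valid answers to a relation. Theorem 8 then identifies the largest fraction of $n$ instances that can be solved with non-vanishing probability, using $r$ messages and free entanglement.## VI. Discussion

With free entanglement and a fixed number of messages, quantum side information and interaction do not create a trade-off between the rates and the probability of excess distortion. For one-way codes the failure is exponential, also under the block fidelity. The proofs need no bound on the message dimensions in Definition 1 and no description of the optimal schemes.

Three questions remain open.

- Is the decay in Theorem 8 exponential for $r\ge2$? Our argument uses (9), which gives only polynomial accuracy.
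- Does Theorem 8 survive when the number of messages grows with $n$?
- Does unassisted visible compression obey a strong converse, as asked in [5]? Our schemes hand the other copies and their references to the two parties. The information cost does not charge for the entanglement this creates, so the argument does not reach the regularized entanglement of purification.

## Appendix: Miscellaneous lemmas

**Lemma 11** (Hirschman; see [19, 20]). Let $f$ be entire and bounded on $0\le\operatorname{Re}z\le1$, with $|f(\mathrm iy)|\le1$ for all real $y$. For $0<x<1$,
$$\ln|f(x)|\le x\int\beta_x(y)\ln|f(1+\mathrm iy)|\,dy,\qquad \beta_x(y)=\frac{\sin\pi x}{2x(\cosh\pi y+\cos\pi x)}.$$

**Lemma 12** ([22]). If $\frac12\|\rho^{RC}-\sigma^{RC}\|_1\le\epsilon$, then
$$|S(R|C)_\rho-S(R|C)_\sigma|\le\zeta(\epsilon):=2\epsilon\log|R|+(1+\epsilon)\log(1+\epsilon)-\epsilon\log\epsilon .$$
The function $\zeta$ is increasing and concave.

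**Lemma 13** ([9, 23, 24]). For $\alpha>1$ let $H_\alpha(R|C)_\rho=\max_\sigma[-\tilde D_\alpha(\rho\|1\otimes\sigma^C)]$ be the sandwiched conditional Rényi entropy. It is additive on product states, is at most $S(R|C)$, and does not decrease under channels on $C$. Furthermore:

- $H_\alpha(R|CM)\ge H_\alpha(R|C)-2\log|M|$.
- If states satisfy $\theta\le2^k\rho$, then $H_\alpha(R|C)_\theta\ge H_\alpha(R|C)_\rho-\frac{\alpha k}{\alpha-1}$. This is monotonicity of the Schatten norm.
- $H_\alpha(R|C)\ge S(R|C)-(\alpha-1)\log^2(1+2|R|)$ for $\alpha<1+1/\log(1+2|R|)$.

**Lemma 14.** Let $\omega$ be obtained from $\psi^{ABR}$ by an isometry $A\to WM$. With free entanglement, Alice can transfer $M^n$ to Bob in the state $\omega^{\otimes n}$, with error $O(1/n)$ in purified distance, by sending
$$\tfrac n2I(M:R|B)_\omega+O(\sqrt n\log n)$$
qubits. The implied constants depend only on $\psi$.

*Proof.* Put $\Omega=\omega^{\otimes n}$, and suppress the exponent $n$ on system labels. The protocol of Anshu, Jain and Warsi [25] has error $O(\epsilon)$ and uses at most
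$$\tfrac12\Big[D_{\max}(\Omega'^{RBM}\|\Omega'^{RB}\otimes\Omega^M)-D_H^{\epsilon^2}(\Omega^{BM}\|\Omega^B\otimes\Omega^M)\Big]+O(\log\tfrac1\epsilon)$$
qubits. Here $\Omega'$ is any state within purified distance $\epsilon$ of $\Omega^{RBM}$, and $D_{\max}$ and $D_H$ are the max-relative and hypothesis-testing relative entropies.

Since $\omega^{RB}=\psi^{RB}$, we have $\omega^{RBM}\le\nu\,\omega^{RB}\otimes\omega^M$ with $\nu$ depending only on $\psi$. The same holds after tracing out $R$. For either pair $(\rho,\sigma)$, write $\operatorname{Tr}\rho^{1+x}\sigma^{-x}=\mathbb E\,2^{xX}$, using the eigenvalues of $\rho$ and $\sigma$. Then $\mathbb EX=D(\rho\|\sigma)$, $\mathbb E2^X\le\nu$ and $\mathbb E2^{-X}\le1$. Taylor's theorem shows that the Petz divergences satisfy $|D_{1+x}-D|=O(|x|)$ for $|x|\le\frac12$, with a constant depending only on $\nu$.

Up to $O(x^{-1}\log\frac1\epsilon)$, the smooth max-relative entropy is at most $D_{1+x}$, and $D_H^{\epsilon^2}$ is at least $D_{1-x}$ [23, 26]. Take $x=n^{-1/2}$ and $\epsilon=1/n$. The hypothesis-testing term is then at least $nI(M:B)-O(\sqrt n\log n)$. There is also a state $\tilde\Omega$ within distance $\epsilon/2$ of $\Omega^{RBM}$ with
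$$\tilde\Omega\le2^{nI(M:RB)+O(\sqrt n\log n)}\,\Omega^{RB}\otimes\Omega^M .$$
Let $\Omega'=(1-\epsilon^2/4)\tilde\Omega+(\epsilon^2/4)\,\Omega^{RB}\otimes\Omega^M$. Since $\Omega'^{RB}\ge(\epsilon^2/4)\Omega^{RB}$, the max-relative entropy above is at most $nI(M:RB)+O(\sqrt n\log n)$. ∎
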